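# Adaptive Gradient Methods Beyond Finite Variance: Selection of Minima, Limit Laws and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad and Adam divide each stochastic gradient by the root of an accumulated sum of squares. Under infinite-variance noise, one observation can make up a fixed share of this sum at arbitrarily late times. The steps then do not vanish, and local asymptotic theory does not apply. We determine the long-run behavior of these methods on non-convex losses, for regularly varying noise and a second-moment memory at least proportional to the run length. Their scaling limit is an explicit jump process on the local minima. A finite graph, built from the basins of attraction and the learning rate, decides which minima are abandoned and which keep being revisited. When the graph has one closed class, the final iterate has a limit law that does not depend on the initialization, the momentum or the memory. Even for a strongly convex loss, the limit of the Polyak–Ruppert average involves the gradient flow away from the minimum and need not be stable. Nevertheless, a single unmodified trajectory yields asymptotically exact confidence regions for the minimum that it currently occupies.

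**Keywords:** infinite variance; Adam; AdaGrad; non-convex optimization; statistical inference

## 1 Introduction

Consider minimizing a smooth loss $\ell$ on $\mathbb R^d$ using unbiased stochastic gradients $g_k=g(\theta_{k-1},\xi_k)$. In deep learning, such gradients can appear to have infinite variance (Şimşekli et al., 2019).

For strongly convex losses and noise of tail index $\alpha\in(1,2)$, Blanchet, Glynn and Yang (2026) showed how to quantify the uncertainty of stochastic gradient descent (SGD). They prove that the averaged iterate and $\sum_{k\le n}g_kg_k^\top$ have a joint limit, divide one by the root of the trace of the other, and calibrate the ratio by subsampling. They leave open the corresponding theory for optimizers such as Adam and for non-convex losses.

These two questions are linked, because adaptive optimizers use that same normalizer as their step size. The scalar form of AdaGrad (Duchi et al., 2011) is
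$$\theta_k=\theta_{k-1}-\frac{\eta\,g_k}{\big(u_0+\sum_{j\le k}\|g_j\|^2\big)^{1/2}}.$$
Its denominator has the same order as the largest gradient seen so far. This creates two difficulties.

(a) Steps of order one occur forever. With finite variance they die out, as they do for SGD with step sizes $k^{-\rho}$, $\rho>1/\alpha$. Here one cannot condition on convergence to a minimum and then linearize.

(b) The rescaled preconditioner remains random and is driven by the same observations that displace the iterate. For coordinatewise methods, it also changes the basins of attraction.

We resolve both for a family that contains AdaGrad, and also RMSProp and Adam with long memory. Our contributions are as follows.

(a) We identify the scaling limit on a non-convex loss (Theorem 1) and prove an almost sure selection theorem (Theorem 2). A minimum whose basin can be left for another basin in one step is never the final one, however deep it is.

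(b) We derive the limit of the averaged iterate (Theorem 3). It is the stable limit known for SGD plus a series of gradient-flow integrals, and it need not be stable (Proposition 1).

(c) We construct confidence regions with exact asymptotic coverage, conditionally on the occupied minimum (Theorem 4). They remain valid when the algorithm never stops changing basins.

### 1.1 Related literature

Stable limits for SGD were obtained by Wang et al. (2021) and Blanchet et al. (2024, 2026). Suvorikova et al. (2026) consider averaging with momentum, including under stable noise. For Adam under moment conditions, Barakat and Bianchi (2021) prove convergence to critical points, while Dereich and Jentzen (2026) and An and Huo (2026) prove Gaussian limits for the average. Recent work on adaptive methods with heavy tails studies rates of approach to stationarity (Liu, 2026; arXiv:2612.33258; arXiv:2612.48379). To our knowledge, no limit distribution or inference procedure was known for these methods under infinite variance.

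The closest work on the selection of minima concerns externally scaled noise. Imkeller and Pavlyukevich (2008) obtain a Markov chain on the minima of a Lévy-driven diffusion as the noise level vanishes, and Pavlyukevich (2008) treats deterministic cooling. Wang, Oh and Rhee (2022) show that clipped SGD avoids narrow minima as its constant step size tends to zero. Zhou et al. (2020) study escape times in a Lévy-driven differential equation model of Adam. Here we analyze the discrete algorithm, and its cooling schedule is random and generated by the noise. For AdaGrad, no parameter is sent to zero.

Our separation of large and small noise values follows Imkeller and Pavlyukevich. The energy identity in Lemma S7 is the regret identity of Duchi et al. (2011), with a momentum term. The calibration builds on Logan et al. (1973), Romano and Wolf (1999) and Blanchet et al. (2026).

### 1.2 Notation

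The Euclidean and operator norms are both written $\|\cdot\|$. The letters $C$ and $c_0$ denote positive constants that may change, and $a\lesssim b$ means $a\le Cb$. We write $a\asymp b$ when $a\lesssim b\lesssim a$. Inequalities between vectors or diagonal matrices hold entrywise. Throughout, $\gamma=1/\alpha$.

## 2 Problem setup

### 2.1 Background and assumptions

Let $q(x)=(x_1^2,\dots,x_d^2)$ for the *coordinatewise* method and $q(x)=\|x\|^2(1,\dots,1)$ for the *scalar* method. Fix $\eta>0$ and $\beta\in[0,1)$, and put $P(u)=\eta\,\mathrm{diag}(u)^{-1/2}$. We study
$$m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad u_k=\varrho_ku_{k-1}+q(g_k),\qquad \theta_k=\theta_{k-1}-P(u_k)m_k. \tag{1}$$
The $\xi_k$ are i.i.d., $\theta_0$ is fixed, $m_0=0$, and $u_0$ is a fixed positive multiple of $(1,\dots,1)$.

**Assumption 1.** The loss $\ell\ge1$ is $C^3$, has bounded Hessian, and tends to infinity at infinity. Its critical points are nondegenerate. For some $p\in[0,1/2]$, $\|\nabla\ell\|\asymp\ell^{\,p}$ outside a compact set.

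The set $\mathcal C$ of critical points is then finite. Let $\mathcal M\subset\mathcal C$ be the set of local minima, and put $H_c=\nabla^2\ell(c)$. Strongly convex losses correspond to $p=1/2$.

**Assumption 2.** We have $g(\theta,\xi)=\nabla\ell(\theta)+X(\xi)+\zeta(\theta,\xi)$, where $X$ and $\zeta(\theta,\cdot)$ have mean zero and $\zeta$ is bounded. For some $a_n\to\infty$,
$$n\,\mathbb P(X/a_n\in\cdot)\to\nu\quad\text{vaguely on }\bar{\mathbb R}^d\setminus\{0\},$$
where $\nu$ is homogeneous of order $-\alpha$, with $\alpha\in(1,2)$, and has a positive Lebesgue density.

Thus $a_n$ is regularly varying with index $\gamma$.

**Assumption 3.** For some $\kappa\ge0$, the deterministic factors in (1) satisfy $e^{-\kappa/k}\le\varrho_k\le1$. They may depend on the horizon $n$. With $w_k=(\varrho_1\cdots\varrho_k)^{-1}$, the limit $w(t)=\lim_n w_{\lfloor tn\rfloor}/w_n$ exists for $0<t\le1$.

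AdaGrad has $\beta=0$ and $\varrho_k=1$. For Adam (Kingma and Ba, 2015), take $\varrho_k=\beta_2=e^{-\kappa/n}$ for $k\le n$. Then $(1-\beta_2)u_k$ is the usual second-moment estimate, and (1) is Adam without bias correction, with constant learning rate $\eta\sqrt{1-\beta_2}$. This is the scaling of hyperparameters used by Défossez et al. (2022). RMSProp is the case $\beta=0$, and $\varrho_k=e^{-\kappa/k}$ gives a version that needs no horizon.

### 2.2 The graph of minima

Let $\mathcal B$ be the cube $(-\eta,\eta)^d$ for the coordinatewise method and the open ball of radius $\eta$ for the scalar method. It is the set of displacements that one gradient can cause. Call a matrix *admissible* if it is positive diagonal in the first case, or a positive multiple of the identity in the second.

For admissible $P$, let $\Phi^P_r(z)$ solve
$$\tfrac{d}{dr}\Phi_r^P=-P\,\nabla\ell(\Phi_r^P),\qquad \Phi^P_0=z,$$
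and let $\omega_P(z)\in\mathcal C$ be its limit as $r\to\infty$.

**Definition 1.** For $c,c'\in\mathcal M$, draw an edge $c\to c'$ if $\omega_P(c+z)=c'$ for some admissible $P$ and some $z\in\mathcal B$. Say that $c$ *leads to* $c'$ if a directed path goes from $c$ to $c'$. A *closed class* is a nonempty set of minima that all lead to one another and to no other minimum.

**Definition 2.** A *well* of $c$ is a component of a set $\{\ell<a\}$ that contains $c$ and has no other critical point in its closure. The minimum $c$ is *wide* if $c+\overline{\mathcal B}$ lies in a well of $c$. For the scalar method, it is enough that $c+\overline{\mathcal B}$ lies in the basin $\{z:\omega_I(z)=c\}$.

Each wide minimum forms a closed class by itself.

### 2.3 The limit process

Let $\mathcal N$ be a Poisson random measure on $(0,1]\times\mathbb R^d$ with intensity $dt\otimes\nu$ and atoms $(t,x_t)$. Let $L$ be the centered $\alpha$-stable process with these jumps. Define
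$$U_t=\sum_{s\le t}\frac{w(s)}{w(t)}\,q(x_s),\qquad \Lambda_t=P(U_t).$$

**Definition 3.** A *basin process* is a càdlàg $\mathcal M$-valued process $(\Theta_t)_{0<t\le1}$ that changes only at atoms of $\mathcal N$ and satisfies, at every atom,
$$\Theta_t=\omega_{\Lambda_t}\big(\Theta_{t-}-\Lambda_tx_t\big). \tag{2}$$
For each $t$, the joint history of $(\Theta,\mathcal N)$ up to time $t$ must be independent of the later atoms.

Each atom displaces the iterate, and the gradient flow carries it to a minimum instantly on this time scale. On $[s,1]$, only finitely many atoms are big enough to change the minimum. Lemma S4 shows that the flow almost surely does not end at a saddle or a maximum.

## 3 Limit theory for adaptive iterates

Assumptions 1–3 hold from now on. Let $c_n$ be the local minimum nearest to $\theta_n$. All proofs are in the Supplementary Material.

### 3.1 Selection of minima

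**Theorem 1.**

(a) *We have $\theta_n-c_n\to0$ in probability. Every subsequence has a further subsequence along which, for some basin process $\Theta$,*
$$\big(\theta_{\lfloor tn\rfloor},\,a_n^{-2}u_{\lfloor tn\rfloor}\big)_{0<t\le1}\xrightarrow{d}(\Theta_t,U_t)_{0<t\le 1},\qquad \frac1n\sum_{k\le n}\delta_{\theta_k}\xrightarrow{d}\int_0^1\delta_{\Theta_t}\,dt .$$
*The convergence is joint, and the first is in finite-dimensional distributions.*

(b) *Almost surely, a basin process stays in a single closed class and spends positive time at every point of that class.*

(c) *Suppose there is exactly one closed class $\mathcal K$. Then the law of $(\mathcal N,\Theta)$ is unique, and (a) holds along the full sequence. In particular, $\theta_n$ converges in distribution to a law $\pi$ with support $\mathcal K$. This law depends only on $\ell,\eta,\nu$ and $q$.*

For the scalar method, the transitions have a simple form. By (2) and the homogeneity of $\nu$, the rate of jumping from $c$ to $c'\ne c$ when $U_{t-}=u(1,\dots,1)$ is $u^{-\alpha/2}Q(c,c')$, where
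$$Q(c,c')=\nu\Big\{x:\ \omega_I\Big(c-\frac{\eta x}{\sqrt{1+\|x\|^2}}\Big)=c'\Big\}.$$
So $\Theta$ is a Markov chain with rates $Q$, run on a random clock of the kind introduced by Lamperti (1972). The rates involve the shapes of the basins and not their depths.

**Theorem 2.** *Suppose $(\varrho_k)$ does not depend on $n$.*

(a) *Almost surely, $(\theta_k)$ is bounded and does not converge.*

(b) *If $c\to c'$ for some $c'\ne c$, then the event $n^{-1}\sum_{k\le n}\|\theta_k-c\|\to0$ has probability zero.*

(c) *If every minimum leads to a wide minimum, then there is a random wide minimum $c_\infty$ such that $n^{-1}\sum_{k\le n}\|\theta_k-c_\infty\|\to0$ almost surely.*

**Example.** Take a double well on the line, with minima at distances $r_1<r_2$ from the barrier, and run AdaGrad.

- If $\eta<r_1$, the average converges almost surely to one of the two minima.
- If $r_1<\eta<r_2$, it converges almost surely to the second. This holds even if the first is the global minimum and the algorithm starts there.
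- If $\eta>r_2$, both minima have positive limiting probability. The average converges in distribution to a random point strictly between them.

### 3.2 The averaged iterate

Let $R_c(\theta)=\nabla\ell(\theta)-H_c(\theta-c)$. If $\{c\}$ is a closed class and $0<s<1$, define
$$Z_s(c)=-H_c^{-1}(L_1-L_s)-H_c^{-1}\sum_{s<t\le1}\int_0^\infty R_c\big(\Phi_r^{\Lambda_t}(c-\Lambda_tx_t)\big)\,dr. \tag{3}$$

**Theorem 3.** *Suppose every closed class is a single point, and fix $s\in(0,1)$. The series in (3) converges absolutely. Along any subsequence on which $c_n$ converges in distribution to some $\Theta$,*
$$\Big(c_n,\ \frac1{a_n}\sum_{sn<k\le n}(\theta_k-c_n),\ \frac1{a_n^2}\sum_{sn<k\le n}\|g_k\|^2\Big)\xrightarrow{d}\Big(\Theta,\ Z_s(\Theta),\sum_{s<t\le1}\|x_t\|^2\Big),$$
*with $\Theta$ independent of $\mathcal N$. If $\ell$ is convex, this also holds for $s=0$, with $Z_0$ the limit in probability of $Z_s$ as $s\downarrow0$.*

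The averaged iterate therefore has the rate $a_n/n$ of averaged SGD, and the first term in (3) is the SGD limit. The second term has the following origin. A gradient of order $a_n$ causes an excursion of size one that lasts of order $a_n$ steps. Its effect on the sum cannot be linearized.

**Proposition 1.** *Let $d=1$, let $\ell$ be convex with minimum at $0$, and let $\ell'$ be strictly concave on $[-\eta,\eta]$. Then $\mathbb EZ_s(0)>0$ for all $s\in(0,1)$, and $Z_s(0)$ is not stable for any $s$ sufficiently close to $1$.*

### 3.3 The inference challenge

The procedure of Blanchet et al. (2026) cannot be carried over unchanged. By Theorem 1, the average of the whole trajectory may be far from every minimum. Auxiliary runs may also end in basins other than that of the main run. Averaging over a fixed final fraction of the run does not solve the problem, since the basin can change within that fraction.

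## 4 Self-normalized inference from one trajectory

We use a final window that is short compared with $n$, the time between basin changes, and long compared with $a_n$, the relaxation time. Choose integers $l=l_n$ and $B=B_n$ with
$$B\to\infty,\qquad lB/n\to0,\qquad \log l/\log n\to1. \tag{4}$$
These conditions do not involve $\alpha$. One choice is $B=\lfloor\log n\rfloor$ and $l=\lfloor n/\log^2n\rfloor$.

For an interval $I$ of indices, put
$$\bar\theta_I=\frac1{|I|}\sum_{k\in I}\theta_{k-1},\qquad V_I=\Big(\sum_{k\in I}\|g_k\|^2\Big)^{1/2}.$$
Fix a nonzero seminorm $\varphi$, such as the absolute value of one coordinate, and a level $1-\delta\in(0,1)$.

**Algorithm 1.**

1. Run (1) for $n$ steps. Split $I=(n-lB,n]$ into consecutive blocks $I_1,\dots,I_B$ of length $l$.
2. Let $\hat z$ be the empirical $(1-\delta)$-quantile of the $B$ numbers $l\,\varphi(\bar\theta_{I_i}-\bar\theta_I)/V_{I_i}$.
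3. Return $\widehat{\mathcal R}_n=\{\theta:\ lB\,\varphi(\bar\theta_I-\theta)\le\hat z\,V_I\}$.

**Theorem 4.** *Under (4), whatever the graph of minima, every $c\in\mathcal M$ satisfies*
$$\mathbb P\big(c_n=c,\ c\in\widehat{\mathcal R}_n\big)-(1-\delta)\,\mathbb P(c_n=c)\to0 .$$
*In particular, $\mathbb P(c_n\in\widehat{\mathcal R}_n)\to1-\delta$. The $\varphi$-radius of the region is $O_p(a_{lB}/(lB))$.*

The radius exceeds the order $a_n/n$ by a factor that can be made to diverge arbitrarily slowly. The procedure uses no additional gradient queries and estimates neither the Hessian nor the tails.

## 5 Conclusion

Under infinite variance, an adaptive optimizer keeps making steps of order one. Its long-run behavior is governed by a finite graph of minima and by the jump rule (2), and exact inference for the occupied minimum remains possible. Three questions are not settled here.

**Several closed classes.** Outside the cases of Theorems 1(c) and 2(c), we describe all subsequential limits but do not prove that the probabilities of the classes converge. Theorem 4 does not need this.

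**Shorter memory.** We do not cover a value of $\beta_2$ that stays fixed as $n\to\infty$, or Adam's bias correction.

**More general noise.** Our tail measure does not depend on $\theta$, and all coordinates have the same index $\alpha<2$. Unequal indices would give the coordinatewise method several relaxation times.

## References

An, S. and Huo, X. (2026). A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364.

Barakat, A. and Bianchi, P. (2021). Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31.

Blanchet, J., Glynn, P. and Yang, W. (2026). Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000.

Blanchet, J., Mijatović, A. and Yang, W. (2024). Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340.

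Défossez, A., Bottou, L., Bach, F. and Usunier, N. (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.

Dereich, S. and Jentzen, A. (2026). Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433.

Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.

Hairer, M. and Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Imkeller, P. and Pavlyukevich, I. (2008). Metastable behaviour of small noise Lévy-driven diffusions. *ESAIM Probab. Stat.* 12.

Kingma, D. and Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.

Lamperti, J. (1972). Semi-stable Markov processes I. *Z. Wahrsch. Verw. Gebiete* 22.

Liu, Z. (2026). Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694.

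Logan, B., Mallows, C., Rice, S. and Shepp, L. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1.

Pavlyukevich, I. (2008). Simulated annealing for Lévy-driven jump-diffusions. *Stochastic Process. Appl.* 118.

Resnick, S. (2007). *Heavy-Tail Phenomena*. Springer.

Romano, J. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* 50.

Şimşekli, U., Sagun, L. and Gürbüzbalaban, M. (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*.

Suvorikova, A., Dvinskikh, D., Dorn, Y. and Gasnikov, A. (2026). When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.

Wang, H., Gürbüzbalaban, M., Zhu, L., Şimşekli, U. and Erdogdu, M. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. *NeurIPS*.

Wang, X., Oh, S. and Rhee, C.-H. (2022). Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*.

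Zhou, P., Feng, J., Ma, C., Xiong, C., Hoi, S. and E, W. (2020). Towards theoretically understanding why SGD generalizes better than Adam in deep learning. *NeurIPS*.

*The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$.* arXiv:2612.33258.

*When does AdaGrad-Norm converge under heavy-tailed noise?* arXiv:2612.48379.

# Supplementary Material

Write $X_k=X(\xi_k)$, $\zeta_k=\zeta(\theta_{k-1},\xi_k)$, $P_k=P(u_k)$ and $\beta'=\beta/(1-\beta)$. A schedule given only up to $n$ is extended by $\varrho_k=1$.

## A Pathwise estimates

All estimates in this section are uniform over schedules with $e^{-\kappa/k}\le\varrho_k\le1$.

### A.1 Preliminary bounds

The sequence $w_ku_k$ is nondecreasing, and $w_k/w_j\le(k/j)^\kappa$ for $1\le j\le k$. Together with (1), this gives
$$P_k\le(k/j)^{\kappa/2}P_j,\qquad P_kg_k\in\mathcal B,\qquad g_k=m_k+\beta'(m_k-m_{k-1}). \tag{A.1}$$
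Since $m_k=(1-\beta)\sum_{j\le k}\beta^{k-j}g_j$ and $k/j\le1+k-j$, the steps $P_km_k$ are bounded by a constant. Jensen's inequality also gives
$$\sum_{j\le k}\|P_jm_j\|^2\lesssim\sum_{j\le k}\|P_jg_j\|^2\lesssim\sum_{i=1}^d\log\frac{w_ku_{k,i}}{u_{0,i}},\qquad \sum_{j\le k}m_j^\top P_jm_j\lesssim\sum_{j\le k}g_j^\top P_jg_j. \tag{A.2}$$
The logarithm comes from $q_i(g_j)/u_{j,i}=1-w_{j-1}u_{j-1,i}/(w_ju_{j,i})$.

By Karamata's theorem, for $r\ge1$,
$$\mathbb E\big[\|X\|^2;\|X\|\le r\big]+r\,\mathbb E\big[\|X\|;\|X\|>r\big]\lesssim r^2\,\mathbb P(\|X\|>r). \tag{A.3}$$
In particular, $\mathbb E(\sum_{j\le k}\|X_j\|^2)^{1/2}\lesssim a_k$.

Fix $\varepsilon>0$ with $\frac12+20\varepsilon<\gamma<1-100\varepsilon$. For $N$ a power of two, put
$$N^*=\lfloor N\log N\rfloor,\qquad h=N^{\gamma-10\varepsilon},\qquad D=\lfloor N^{1-50\varepsilon}\rfloor,\qquad b=\lceil\log^2N\rceil .$$
Call an index $k\le N^*$ *large* if $\|X_k\|>h$. Let $G_N$ be the event that the following hold.

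- **(G1)** $\sum_{k\le N^*}\|X_k\|^2\le N^{2\gamma+\varepsilon}$, and for each coordinate $i$, some $k\in[N/2,N]$ has $|X_{k,i}|\ge N^{\gamma-\varepsilon/2}$.
- **(G2)** Any two large indices are more than $2D$ apart.
- **(G3)** Every interval $I\subset[1,N^*]$ of length at most $2D$ with no large index satisfies $\|\sum_I(X_k+\zeta_k)\|\le hN^\varepsilon$ and $\sum_I\|X_k\|^2\le h^2N^\varepsilon$.

**Lemma S1.** *We have $\mathbb P(G_N^c)\lesssim N^{-c_0}$. Hence $\Omega_J=\bigcap_{j\ge J}G_{2^j}$ satisfies $\mathbb P(\Omega_J)\to1$.*

*Proof.* The first part of (G1) follows from Markov's inequality. The second follows from independence, because every coordinate has tail $r^{-\alpha+o(1)}$.

For large $N$, an index is large with probability at most $N^{-1+20\varepsilon}$. So (G2) fails with probability at most $2DN^*N^{-2+40\varepsilon}=N^{-10\varepsilon+o(1)}$.

For (G3), replace $X_k$ by $X_k\mathbf 1\{\|X_k\|\le h\}$. By (A.3) and $\mathbb EX=0$, the means of these vectors sum to $o(h)$ over $I$, and their second moments sum to $o(h^2)$. Apply Bernstein's inequality to them and to their squared norms, and Azuma's inequality to $\zeta_k$. The failure probability for each $I$ is $O(e^{-c_0N^\varepsilon})$, and there are at most $(N^*)^2$ intervals. ∎

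### A.2 Descent between large indices

Work on $G_N$, with $N$ large. Bounded steps and (G1) show that $u_k$ is at most polynomial in $N$ for $k\le N^*$. By (A.2) and Cauchy–Schwarz, $\|\theta_k\|\le N^{1/2+o(1)}$. Since $\nabla\ell$ is Lipschitz, $\|g_k-X_k\|\le h$. Now (G1) and (A.1) give
$$\|P_k\|\le N^{-\gamma+\varepsilon}\qquad(N\le k\le N^*). \tag{A.4}$$
All indices below lie in this range.

Call $j$ *quiet* if $(j-b,j]$ contains no large index. Then $\|m_j\|\le3h$. A large index $k$ starts a *burst* $[k,k+b]$, during which
$$m_j=(1-\beta)\beta^{j-k}g_k+O(h). \tag{A.5}$$
By (A.1) and (A.4), the distance travelled in a burst is bounded by a constant.

A *quiet interval* is an interval $[k,k']$ of quiet indices with $k'-k\le D$. On it, define
$$y_k=\theta_k,\qquad y_j=y_{j-1}-P_j\nabla\ell(\theta_{j-1}).$$
By (A.1) and (G3), the partial sums of $m_j-\nabla\ell(\theta_{j-1})$ are $O(hN^\varepsilon)$. Each entry of $P_j$ is $\sqrt{w_j}$ times a nonincreasing sequence, so its total variation on the interval is $O(N^{-\gamma+\varepsilon})$. Summation by parts yields
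$$\|\theta_j-y_j\|\lesssim N^{-8\varepsilon}. \tag{A.6}$$

Put $v=\nabla\ell(y_{j-1})$ and $e=\nabla\ell(\theta_{j-1})-v$. The Hessian is bounded, so
$$\ell(y_j)-\ell(y_{j-1})\le-v^\top P_j(v+e)+C\|P_j\|\,(v+e)^\top P_j(v+e)\le-\tfrac12v^\top P_jv+Ce^\top P_je.$$
Therefore
$$\ell(y_j)-\ell(y_{j-1})\le-\tfrac12\lambda_{\min}(P_j)\|\nabla\ell(y_{j-1})\|^2+CN^{-\gamma-15\varepsilon}. \tag{A.7}$$

**Lemma S2.** *For every large $J$, $\sup_k\|\theta_k\|$ is bounded on $\Omega_J$ by a deterministic constant.*

*Proof.* The steps are bounded, so we can choose a large deterministic $M$ with $\ell(\theta_k)\le M$ for $k\le2^{J+1}$. Constants in this proof do not depend on $M$ or $J$.

Suppose $k^*$ is the first index with $\ell(\theta_{k^*})>2M$. Take the power of two $N$ with $2N\le k^*<4N$, so that $G_N$ holds. Up to time $k^*$ we have $\|g_j-X_j\|\lesssim M^p$. Thus (G1) gives $\lambda_{\min}(P_j)\gtrsim N^{-\gamma-\varepsilon}M^{-p}$.

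Consider a quiet interval in $[k^*-D,k^*]$. By (A.7), $\ell(y_j)$ decreases by at least $c_0M^pN^{-\gamma-\varepsilon}$ per step while it exceeds $M/2$. From below $M/2$, it cannot rise above $M/2+1$.

By (G2), $[k^*-D,k^*]$ contains a quiet interval of length at least $D/3$, followed by at most one burst and one further quiet interval. These later pieces and the errors (A.6) raise the loss by at most $CM^p$. Hence
$$\ell(\theta_{k^*})\le\max\big\{M/2+1,\ 2M-c_0M^pDN^{-\gamma-\varepsilon}\big\}+CM^p.$$
Since $p\le1/2$ and $DN^{-\gamma-\varepsilon}\to\infty$, this is less than $2M$ for large $M$ and $J$, a contradiction. ∎

From now on we work on $\Omega_J$, allow constants to depend on $J$, and let $J\to\infty$ last. On this event $g_k-X_k$ is bounded. So (G1) gives, for large $N$,
$$\lambda_{\min}(P_k)\ge N^{-\gamma-\varepsilon}. \tag{A.8}$$

**Lemma S3.** *On $\Omega_J$, the following hold for large $N$, with deterministic error bounds.*

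(a) $\sum_{N\le k\le2N}\|\nabla\ell(\theta_k)\|^2=o(N)$.

(b) *Let $K$ be a fixed compact subset of a well of $c$. Suppose $k$ is quiet and $\theta_k\in K$. For all $j\ge k$ before the next large index,*
$$\|\theta_j-c\|\le C\|\theta_k-c\|+N^{-6\varepsilon}.$$
*If also $j\ge k+N^{\gamma+2\varepsilon}$, then $\|\theta_j-c\|\le N^{-6\varepsilon}$.*

(c) *Suppose $k$ is large. The logarithm of each diagonal entry of $P_j$ has total variation $o(1)$ on $[k,k+2D]$. During the burst, $\|\theta_j-\theta_{k-1}\|\le\|P_kX_k\|+o(1)$. For each fixed $T$,*
$$\theta_{k+b+i}=\Phi_i^{P_k}(\theta_{k-1}-P_kX_k)+o(1)\quad\text{uniformly for }0\le i\le T/\|P_k\| .$$

*Proof.* (a) Sum (A.7) over a quiet interval $I$ and use (A.6) and (A.8). This gives
$$\sum_I\|\nabla\ell(\theta_j)\|^2\lesssim N^{\gamma+\varepsilon}+N^{-14\varepsilon}|I|.$$
The range $[N,2N]$ splits into $O(N/D)$ quiet intervals and bursts. The total is $O(N^{\gamma+51\varepsilon}+N^{1-14\varepsilon})$.

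(b) On the closure of the well, $\ell-\ell(c)\asymp\|\theta-c\|^2\asymp\|\nabla\ell\|^2$. While $y_{j-1}$ is in the well, $f_j=\ell(y_j)-\ell(c)$ therefore satisfies
$$f_j\le(1-c_0N^{-\gamma-\varepsilon})f_{j-1}+CN^{-\gamma-15\varepsilon}.$$
In particular, $f_j\le\max\{f_k,CN^{-14\varepsilon}\}$. The steps of $y$ are $o(1)$, so $y$ cannot leave the well. After $N^{\gamma+2\varepsilon}$ steps, $\|\theta_j-c\|\lesssim N^{-7\varepsilon}$.

Apply this successively on quiet intervals of length $D$, the last possibly shorter. Each full interval ends with this same bound, so errors do not accumulate.

(c) By (G2), (G3) and (A.4), the terms added to $u_j$ after time $k$ have total relative size $O(N^{-17\varepsilon})$. The factors $\varrho_j$ contribute $O(D/N)$. This proves the first claim. Then (A.5) gives, during the burst,
$$\theta_j=\theta_{k-1}-(1-\beta^{j-k+1})P_kX_k+o(1).$$
The interval $[k+b,k+b+D]$ is quiet, and $T/\|P_k\|<D$. By (A.6), $y$ is on this interval an Euler scheme with step $\|P_k\|$ for the vector field $-P_k\nabla\ell/\|P_k\|$, with an $o(1)$ error in the field. Gronwall's inequality completes the proof. ∎

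## B The basin process

Fix $r_0>0$ so that, for each $c\in\mathcal M$, the closed ball of radius $2r_0$ about $c$ lies in a well of $c$, and $(\theta-c)^\top\nabla\ell(\theta)\gtrsim\|\theta-c\|^2$ on that ball.

A flow that enters a well of $c$ converges to $c$. Consequently, $\{(P,z):\omega_P(z)=c\}$ is open, and a displacement of size at most $r_0$ does not change the minimum in (2).

**Lemma S4.** *Almost surely, $\omega_{\Lambda_t}(c-\Lambda_tx_t)\in\mathcal M$ for every atom and every $c\in\mathcal C$. This also holds when $U$ is started from a fixed value at a positive time.*

*Proof.* Fix an admissible $P$ and a critical point $c'\notin\mathcal M$. The matrix $PH_{c'}$ is similar to $P^{1/2}H_{c'}P^{1/2}$, which is nonsingular and has a negative eigenvalue. By the stable manifold theorem, $\{z:\omega_P(z)\notin\mathcal M\}$ is Lebesgue null.

By the Mecke formula for Poisson measures, it suffices to treat a fixed $t$, the value $u=U_{t-}$, and Lebesgue-almost every $x$.

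For the scalar method, the basins do not depend on $P$, and $x\mapsto P(u+q(x))x$ is a diffeomorphism onto $\mathcal B$. This proves the claim.

For the coordinatewise method, $U_{t-}$ is a possibly shifted nondegenerate $\alpha/2$-stable vector, so it has a density. The map $(u,x)\mapsto(u',x)=(u+q(x),x)$ preserves Lebesgue measure. For each fixed $u'$ the exceptional set of $x$ is null, and Fubini's theorem applies. ∎

**Lemma S5.** *Theorem 1(b) holds. If there is only one closed class, the law of $(\mathcal N,\Theta)$ is unique, and the law of $\Theta_t$ depends on neither $t$ nor $w$.*

*Proof.* **Step 1: removing the memory.** Map each atom $(t,x)$ to
$$\Big(\int_0^tw(s)^{\alpha/2}ds,\ \sqrt{w(t)}\,x\Big).$$
The image is again Poisson with intensity $dt\otimes\nu$. Its unweighted accumulator is $w(t)U_t$. Displacements are unchanged, and preconditioners change only by scalar factors, so (2) is preserved. We may therefore assume $w\equiv1$.

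For fixed $t$, put $t_j=4^jt$ and $Y_j=t_j^{-2\gamma}U_{t_j}$, for $j\le0$. By scaling, $(Y_j,\Theta_{t_j})$ is a Markov chain whose kernel $\Pi$ depends on neither $j$ nor $t$. Every $Y_j$ has the same law. Its state space is $(0,\infty)^d$, or the diagonal ray for the scalar method.

We have $Y_{j+1}=4^{-2\gamma}(Y_j+S_j)$, where the $S_j$ are i.i.d. positive $\alpha/2$-stable vectors. Both $\mathbb E\|S_j\|^{1/2}$ and $\mathbb ES_{j,i}^{-1}$ are finite. Thus $W(y)=\|y\|^{1/2}+\sum_iy_i^{-1}$ has compact sublevel sets and satisfies
$$\Pi W\le4^{-\gamma}W+C. \tag{B.1}$$

**Step 2: minorization.** Fix a compact set $K$ and $c^*\in\mathcal M$. We claim that there is a nonzero measure $\mu$, carried by states with minimum $c^*$, such that
$$\Pi((y,c),\cdot)\ge\mu\qquad\text{for all }y\in K\text{ and all }c\text{ leading to }c^*. \tag{B.2}$$
Represent a transition by the time interval $(1,4]$. Two kinds of deterministic move are available.

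- The accumulator can move from $u$ to any $u'>u$ without changing the minimum. Use many equal jumps, each with displacement less than $r_0$.
- Any edge can be followed. If $P=P(u')$ and $z\in\mathcal B$ realize the edge, put $x=-P^{-1}z$ and $u=u'-q(x)>0$. For every $a>0$, the jump $ax$ from the accumulator $a^2u$ follows that edge. For large $a$, the first kind of move reaches $a^2u$.

First move to a fixed point above all of $K$, then follow a path to $c^*$, and finally move to a common point $u^*$. Take $u^*$ so large that any later jump with $\|x\|\le1$ has displacement less than $r_0/2$.

The basins are open jointly in $(P,z)$. So the sequence of minima in this plan is unchanged by small perturbations of $y$ and of the jumps, and by further jumps with small $\sum\|x\|^2$. Since $\nu$ has a positive density, such a realization on $(1,2]$ has positive probability. By compactness of $K$, for each $r>0$ the probability of
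$$\Theta_2=c^*,\qquad\|U_2-u^*\|<r$$
is bounded below uniformly.

On $(2,4]$, condition on the absence of atoms with $\|x\|>1$. The minimum then stays at $c^*$. The increments of $U$ on $(2,3]$ and $(3,4]$ remain independent and absolutely continuous. Their sum has a lower semicontinuous density, which is bounded below on some ball of radius $2r$ if $r$ is small. This proves (B.2).

**Step 3: recurrence.** By (B.1), from any starting point, the chain returns infinitely often to a fixed compact set. Some minimum $c$ is occupied at infinitely many of these returns. By (B.2) and the conditional Borel–Cantelli lemma, the chain visits every minimum to which $c$ leads. These include a whole closed class.

Let $p_j(y,c)$ be the probability that no closed class has been fully visited within $j$ steps. Then $p_j(y,c)\to0$. Start a basin process's chain at time $t_{-j}$. The probability that it fails to visit a whole closed class during $(0,t]$ is at most $\mathbb E\max_cp_j(Y_0,c)$, which tends to zero.

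This holds for arbitrarily small $t$, and a closed class cannot be left. Right-continuity gives Theorem 1(b).

**Step 4: uniqueness.** With one closed class, all minima lead to a common $c^*$. Harris' theorem (Hairer and Mattingly, 2011) states that (B.1), together with a minorization on every sublevel set of $W$, gives a unique invariant law and convergence to it in total variation from every state.

The dominated convergence argument of Step 3 now shows that $(t^{-2\gamma}U_t,\Theta_t)$ has this invariant law. The pair $(U_t,\Theta_t)$ and the independent later atoms determine the process after time $t$. Letting $t\downarrow0$ gives uniqueness. ∎

## C Proofs for Sections 3 and 4

### C.1 Proof of Theorem 1

Under regular variation, $\mathcal N_n=\sum_{k\le n}\delta_{(k/n,X_k/a_n)}$ converges in distribution to $\mathcal N$, jointly with the convergence of $a_n^{-1}\sum_{k\le tn}X_k$ to $L_t$ (Resnick, 2007, Chapters 6–7).

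Fix $\tau>0$, and call $k$ *macroscopic* if $\|X_k\|>\tau a_n$. By (A.3),
$$\limsup_n\ a_n^{-2}\,\mathbb E\sum_{k\le n}\|X_k\|^2\mathbf 1\{\|X_k\|\le\tau a_n\}\lesssim\tau^{2-\alpha}. \tag{C.1}$$
On $\Omega_J$, replacing $g_k$ by $X_k$ changes $\sqrt{u_{k,i}}$ by $O(\sqrt n)=o(a_n)$. It follows that, jointly with the limits above, $u_{\lfloor tn\rfloor}/a_n^2\to U_t$ in the Skorokhod topology on every $[s,1]$. At macroscopic indices, $(a_nP_k,X_k/a_n)$ converges to the corresponding $(\Lambda_t,x_t)$.

Fix $s\in(0,1)$, and apply Section A with the power of two $N\in(sn/8,sn/4]$. For large $n$, we have $2n\le N^*$ and every macroscopic index is large. Say that $k$ is *settled at* $c\in\mathcal M$ if it is quiet and $\|\theta_k-c\|\le N^{-6\varepsilon}$.

**Lemma S6.** *With probability tending to one as $n\to\infty$ and then $\tau\to0$, the following hold on $[sn,n]$.*

- *Every index immediately before a large index is settled. So is every $k$ with no large index in $(k-D,k]$.*
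- *The minimum at which the iterate settles changes only at macroscopic $k$, by the rule $c\mapsto\omega_{P_k}(c-P_kX_k)$.*

*In particular, any deterministic $k_n\in[sn,n]$ is settled with probability tending to one.*

*Proof.* Fix $r>0$. Since $X_k$ is independent of $\theta_{k-1}$, the probability that some macroscopic $k\in[sn/2,n]$ has $\operatorname{dist}(\theta_{k-1},\mathcal C)>r$ is at most
$$\frac{C_\tau}{n}\sum_{sn/2\le k\le n}\mathbb P\big(\operatorname{dist}(\theta_{k-1},\mathcal C)>r\big).$$
This tends to zero by Lemmas S1 and S3(a).

Let $\mathcal O$ be the open set of pairs $(P,z)$ for which $\omega_P(c+z)\in\mathcal M$ for all $c\in\mathcal C$. By Lemma S4, with probability arbitrarily close to one, all the pairs $(a_nP_k,-P_kX_k)$ at these macroscopic indices lie in a fixed compact subset of $\mathcal O$.

On that compact set, the flow from any point sufficiently near $c+z$ comes within $r_0$ of $\omega_P(c+z)$ in uniformly bounded time. By Lemma S3(c) and then (b), the iterate settles at this minimum within $O(N^{\gamma+2\varepsilon})=o(D)$ steps. This happens before the next large index.

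For small $\tau$, with probability close to one, there is a macroscopic index in $(sn/2,3sn/4)$, and
$$\tau a_n\max_{sn/2\le k\le n}\|P_k\|<r_0.$$
The first such index settles the iterate. Each later large index that is not macroscopic displaces it by at most $r_0+o(1)$, and Lemma S3(b) returns it to the same minimum. Induction over the large indices proves both claims. The last statement follows from $D\,\mathbb P(\|X\|>h)\to0$. ∎

Taking $k_n=n$ gives $\theta_n-c_n\to0$ in probability.

Let $\Theta^n_t$ be the minimum nearest to $\theta_{\lfloor tn\rfloor}$. Since $\mathcal M$ is finite, we can extract a subsequence along which the noise and $(\Theta^n_{1/j})_{j\ge1}$ converge jointly. By Lemma S6, for $t>1/j$ the value $\Theta^n_t$ is, with high probability, obtained from $\Theta^n_{1/j}$ by finitely many applications of the jump rule. By Lemma S4, this operation is almost surely continuous at the limit.

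The limit therefore satisfies (2). Independence of the past and the later noise passes to the limit, so it is a basin process.

This proves finite-dimensional convergence. For bounded continuous $f$, dominated convergence then gives convergence of all mixed moments of the integrals $\int_0^1f(\theta_{\lfloor tn\rfloor})\,dt$, also when multiplied by bounded continuous functions of finitely many coordinates. This gives joint convergence of the occupation measures and proves (a). Lemma S5 gives (b) and (c). ∎

### C.2 Proof of Theorem 2

(a) Boundedness follows from Lemmas S1 and S2. At a macroscopic index, the step is $-(1-\beta)P_kX_k+o_p(1)$. Hence
$$\liminf_n\mathbb P\Big(\max_{n/2\le k\le n}\|\theta_k-\theta_{k-1}\|>r\Big)\ge\mathbb P\Big(\max_{1/2<t<1}(1-\beta)\|\Lambda_tx_t\|>r\Big).$$
The right side tends to one as $r\downarrow0$. For every $r>0$, the left side is at most the probability that $(\theta_k)$ does not converge.

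(b) By Theorem 1(a) and the portmanteau theorem, the probability in question is at most $\mathbb P(\Theta\equiv c)$ for some basin process. This is zero by Theorem 1(b), because $\{c\}$ is not a closed class.

(c) For a wide minimum $c$, let $E_N(c)$ be the event that $\|\theta_k-c\|<r_0$ for at least half the indices in $[N,2N]$. Under the hypothesis, the closed classes are exactly the wide minima. So Theorem 1 gives $\mathbb P(\bigcup_cE_N(c))\to1$.

Work on $\Omega_J\cap E_N(c)$, with $N$ large. Only $o(N)$ indices in $[N,2N]$ lie within $2N^{\gamma+2\varepsilon}$ of a large index. Lemma S3(b) therefore applies at some index in this range and settles the iterate at $c$ before the next large index.

The next burst ends within $o(1)$ of $c+\overline{\mathcal B}$. If this set lies in a well of $c$, Lemma S3(b) settles the iterate at $c$ again. In the remaining scalar case, a compact neighborhood of this set lies in the basin. The flow then reaches the $r_0$-ball in uniformly bounded time, and Lemma S3(c) and (b) give the same conclusion.

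By induction, the iterate is settled at $c$ throughout $[2N,4N]$, except at $O(N^{\gamma+2\varepsilon}N/D)=o(N)$ indices. Thus
$$\sum_{2N\le k\le4N}\|\theta_k-c\|=o(N),$$
with a deterministic bound, and $E_{2N}(c)$ holds. Iterating gives the asserted convergence on $\Omega_J\cap E_N(c)$. Let $N\to\infty$ and then $J\to\infty$. ∎

### C.3 Local estimates

For $c\in\mathcal M$, write $\Delta_j=\theta_j-c$. For an interval $I=(k,k']$, put
$$A_I=\sum_{j\in I}\|P_j^{-1}-P_{j-1}^{-1}\|\,\|\Delta_{j-1}\|,\qquad E_I=\sum_{j\in\{k,k'\}}\big(\|P_j^{-1}\Delta_j\|+\|m_j\|\big).$$
By (A.8), an endpoint settled at $c$ contributes $O(N^{\gamma-5\varepsilon})$ to $E_I$.

**Lemma S7.** *For every interval $I$,*
$$\Big\|\sum_{j\in I}\big(H_c\Delta_{j-1}+R_c(\theta_{j-1})+X_j+\zeta_j\big)\Big\|\lesssim A_I+E_I. \tag{C.2}$$
*If $\|\Delta_j\|\le r_0$ on $[k,k']$, then*
$$\sum_{j\in I}\|\Delta_{j-1}\|^2\lesssim A_I+E_I+\sum_{j\in I}m_j^\top P_jm_j+\Big|\sum_{j\in I}\Delta_{j-1}^\top(X_j+\zeta_j)\Big|. \tag{C.3}$$
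*If $\ell$ is convex, (C.3) holds on $\Omega_J$ for every interval.*

*Proof.* The summand in (C.2) is $g_j$. By (A.1),
$$g_j=-P_j^{-1}(\Delta_j-\Delta_{j-1})+\beta'(m_j-m_{j-1}).$$
Summation by parts proves (C.2).

Next, expand $\Delta_j^\top P_j^{-1}\Delta_j$ and $\Delta_j^\top m_j$ using $\Delta_j=\Delta_{j-1}-P_jm_j$. Summing gives
$$2\sum_I\Delta_{j-1}^\top g_j=\Big[2\beta'\Delta_j^\top m_j-\Delta_j^\top P_j^{-1}\Delta_j\Big]_{j=k}^{j=k'}+\sum_I\Delta_{j-1}^\top(P_j^{-1}-P_{j-1}^{-1})\Delta_{j-1}+(1+2\beta')\sum_Im_j^\top P_jm_j .$$
Now use $\Delta^\top\nabla\ell(c+\Delta)\gtrsim\|\Delta\|^2$. For convex $\ell$, this inequality holds on every bounded set. ∎

We record two bounds for the terms on the right.

**Variation of the preconditioner.** From (1), for each coordinate $i$,
$$\frac{q_i(g_j)}{2\sqrt{u_{j,i}}}\le\sqrt{u_{j,i}}-\sqrt{\varrho_ju_{j-1,i}}\le\frac{q_i(g_j)}{\sqrt{u_{j,i}}}.$$
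Since $1-\sqrt{\varrho_j}\lesssim1/j$, the upper bound gives
$$\|P_j^{-1}-P_{j-1}^{-1}\|\lesssim\|P_j\|\,\|g_j\|^2+\|P_{j-1}^{-1}\|/j. \tag{C.4}$$
Telescoping the middle expression and using (A.2) gives
$$\sum_{j\le k}\Big(\|P_j^{-1}-P_{j-1}^{-1}\|+m_j^\top P_jm_j\Big)\lesssim\|P_k^{-1}\|+\sum_{j\le k}\frac{\|P_{j-1}^{-1}\|}{j}=O_p(a_k). \tag{C.5}$$
The last step uses $\mathbb E[\|P_j^{-1}\|;\Omega_J]\lesssim a_j$ and $\sum_{j\le k}a_j/j\lesssim a_k$.

**The martingale term.** Let $F_j$ be bounded predictable vectors, and let $I$ be a deterministic interval of length $m\to\infty$. Split $X_j$ at norm $a_m$ and center both parts. By (A.3), the sum of the small parts against $F_j$ has variance $O(a_m^2m^{-1}\sum_I\mathbb E\|F_j\|^2)$. The absolute sum of the large parts has mean $O(a_mm^{-1}\sum_I\mathbb E\|F_j\|)$. The terms $\zeta_j$ contribute $O_p(\sqrt m)$. By Doob's inequality,
$$\max_{I'\subset I}\Big|\sum_{j\in I'}F_j^\top(X_j+\zeta_j)\Big|=O_p(a_m),\quad\text{and it is }o_p(a_m)\text{ if }\max_{j\in I}\mathbb E\|F_j\|\to0. \tag{C.6}$$
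The maximum is over subintervals.

We mainly use $F_j=\theta_{j-1}-c$ when $\theta_{j-1}$ is within $r_0$ of some $c\in\mathcal M$, and $F_j=0$ otherwise. By Lemma S6, the second conclusion then applies to any $I\subset(sn,n]$.

### C.4 Proof of Theorem 3

Pass to a further subsequence as in Theorem 1. By part (b) of that theorem, $\Theta_t$ is constant in $t$. It is independent of the atoms after $t$ for every $t>0$, and hence of $\mathcal N$. We argue on the event $c_n=c$.

**The series.** On bounded sets, $\|R_c(\theta)\|\lesssim\|\theta-c\|^2$. Each flow in (3) converges exponentially to $c$. For a sufficiently small displacement, differentiating $(\Phi-c)^\top\Lambda_t^{-1}(\Phi-c)$ gives
$$\int_0^\infty\big\|\Phi_r^{\Lambda_t}(c-\Lambda_tx_t)-c\big\|^2dr\lesssim x_t^\top\Lambda_tx_t.$$
This applies to all but finitely many atoms in $(s,1]$. Since $\sum\|x_t\|^2<\infty$, the series converges absolutely.

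**Excursions.** For each macroscopic $k\in(sn,n]$, call $[k,k+b+\lceil Ta_n\rceil]$ its excursion. By Lemmas S6 and S3(c), jointly with the noise,
$$\frac1{a_n}\sum_{j\text{ in the excursion}}R_c(\theta_{j-1})\xrightarrow{d}\int_0^TR_c\big(\Phi_r^{\Lambda_t}(c-\Lambda_tx_t)\big)\,dr. \tag{C.7}$$
An excursion contributes $o_p(a_n)$ to $A_{(sn,n]}$. Indeed, $\Delta_{k-1}=o(1)$, and the subsequent variation of $P_j^{-1}$ is $o(\|P_k^{-1}\|)$ by Lemma S3(c).

**The remaining indices.** For fixed $\tau$, these form $O_p(1)$ intervals. Call a quantity *negligible* if its ratio to $a_n$ tends to zero in probability as $n\to\infty$, then $T\to\infty$, then $\tau\to0$.

By Lemma S3(b) and (c), the maximum of $\|\Delta_j\|$ on these intervals is bounded, up to a constant factor and an $o(1)$ error, by
$$\tau a_n\max_{sn\le j\le n}\|P_j\|+\max_{\text{ends of excursions}}\|\Delta_j\|.$$
This tends to zero in the iterated limit, so (C.3) applies. Summed over the intervals, its four terms behave as follows.

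- The terms $A_I$ are negligible by this bound and (C.5).
- Each endpoint is either settled or the end of an excursion. In the second case it is quiet, and $P_j^{-1}\Delta_j/a_n$ converges to $\Lambda_t^{-1}(\Phi_T^{\Lambda_t}(c-\Lambda_tx_t)-c)$, which vanishes as $T\to\infty$. So the terms $E_I$ are negligible.
- On each interval, $\sum_I\|m_j\|^2\lesssim h^2+\sum_I\|g_j\|^2$. By (C.1), the quadratic terms total $O_p(\tau^{2-\alpha}a_n)+o_p(a_n)$.
- The martingale terms are $o_p(a_n)$ by (C.6).

Thus $\sum\|R_c(\theta_{j-1})\|$ outside the excursions is negligible. We have also shown that $A_{(sn,n]}=o_p(a_n)$, and both endpoints of $(sn,n]$ are settled with high probability.

Insert these facts and (C.7) into (C.2). This gives the limit (3), since shifting the summation index changes the sum by $O_p(1)$. The sum of squared gradients converges jointly by (C.1).

**The convex case.** Apply (C.2) and (C.3) to $(0,k]$. By (C.5) and (C.6), $\sum_{j\le k}\Delta_j=O_p(a_k)$, uniformly over schedules. Since $a_{\lfloor sn\rfloor}/a_n\to s^\gamma$, the first $sn$ terms vanish on the scale $a_n$ as $n\to\infty$ and then $s\downarrow0$.

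The convergence above is joint in finitely many values of $s$. So the same bound shows that $Z_s$ is Cauchy in probability as $s\downarrow0$. The first $sn$ squared gradients sum to $O_p(a_{\lfloor sn\rfloor}^2)$. The case $s=0$ follows. ∎

### C.5 Proof of Proposition 1

Write $H=\ell''(0)$ and $Z_s=Z_s(0)$. Changing variables along the flow gives
$$Z_s=-\frac{L_1-L_s}{H}+\sum_{s<t\le1}\Lambda_t^{-1}\Psi(-\Lambda_tx_t),\qquad \Psi(z)=\int_0^z\Big(\frac{y}{\ell'(y)}-\frac1H\Big)dy .$$
By strict concavity, $0<\Psi(z)\lesssim z^2$ for $0<|z|\le\eta$. The series is therefore positive and bounded by
$$C\sum_{s<t\le1}\Lambda_tx_t^2\le C_s\Big(\sum_{s<t\le1}x_t^2\Big)^{1/2}.$$
Thus $\mathbb EZ_s>0$ and $\mathbb P(|Z_s|>y)=O(y^{-\alpha})$. The first of these two bounds on the series is $O_p((1-s)^{2\gamma})$ as $s\uparrow1$, so
$$(1-s)^{-\gamma}Z_s\xrightarrow{d}-L_1/H. \tag{C.8}$$

Put $K=1/H+\Psi(\eta)/\eta$, and choose $K'\in(1/H,K)$. Condition on an atom $-x$ in $(s,1]$ with $x>y/K'$, and let $y\to\infty$. The rest of $L$ and the accumulator just before this atom are $O_p(1)$. So the atom contributes $(K+o_p(1))x$ to $Z_s$, while the other terms of the series are nonnegative. Hence
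$$\liminf_{y\to\infty}y^\alpha\,\mathbb P\big((1-s)^{-\gamma}Z_s>y\big)\ge(K')^\alpha\,\nu((-\infty,-1)).$$

Suppose $Z_s$ were stable along a sequence $s\uparrow1$. The two tail bounds would force its index to be $\alpha$. Weak convergence of $\alpha$-stable laws implies convergence of their Lévy measures, and so of their tail constants. By (C.8), the right tail constants would tend to $H^{-\alpha}\nu((-\infty,-1))$. This contradicts $K'>1/H$. ∎

### C.6 Proof of Theorem 4

For each $\tau>0$, the window $I$ contains no macroscopic index with probability tending to one, because $lB=o(n)$. By Lemmas S6 and S3, the iterates stay within $o_p(1)$ of $c_n$ throughout $I$. In particular, $c_n$ agrees with high probability with the minimum nearest to $\theta_{n-lB}$, which is independent of $(X_k)_{k\in I}$.

**Linearization.** Let $I'$ be either $I$ or any deterministic choice of block, and let $m=|I'|$. By (4) and regular variation,
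$$N^{\gamma-5\varepsilon}=o(a_m),\qquad a_m=o(a_n),\qquad ma_n/n=o(a_m).$$
The endpoints of $I'$ are settled with high probability, so $E_{I'}=o_p(a_m)$. By (C.4),
$$A_{I'}+\sum_{I'}m_j^\top P_jm_j=O_p\big(a_m^2/a_n+ma_n/n\big)=o_p(a_m).$$
Now (C.3) and (C.6) give $\sum_{I'}\|\Delta_{j-1}\|^2=o_p(a_m)$. By (C.2) and the boundedness of $g_j-X_j$,
$$m(\bar\theta_{I'}-c_n)=-H_{c_n}^{-1}\sum_{I'}X_j+o_p(a_m),\qquad V_{I'}=\Big(\sum_{I'}\|X_j\|^2\Big)^{1/2}+o_p(a_m). \tag{C.9}$$
Since the choice of block was arbitrary, the error probabilities tend to zero uniformly over blocks.

**The reference law.** For fixed $c$, put
$$T_c(I')=\frac{\varphi\big(H_c^{-1}\sum_{I'}X_j\big)}{\big(\sum_{I'}\|X_j\|^2\big)^{1/2}}.$$
This converges in distribution to $\varphi(H_c^{-1}L_1)/(\sum_{t\le1}\|x_t\|^2)^{1/2}$. Let $F_c$ be the distribution function of the limit.

The characteristic function of $(L_1,\sum_{t\le1}\|x_t\|^2)$ has modulus
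$$\exp\Big(-\int\big(1-\cos(v^\top x+\sigma\|x\|^2)\big)\,\nu(dx)\Big).$$
The integral is continuous and is positive for $(v,\sigma)\ne0$. It is multiplied by $a^\alpha$ under $(v,\sigma)\mapsto(av,a^2\sigma)$. The characteristic function is therefore integrable. So the pair has a density, and $F_c$ is continuous.

**Calibration.** By (C.9),
$$l(\bar\theta_I-c_n)=O_p(a_{lB}/B)=o_p(a_l).$$
For any $r>0$, (C.9) and Markov's inequality then show that only an $o_p(1)$ fraction of the block statistics differ from $T_{c_n}(I_i)$ by more than $r$.

For each of the finitely many $c$, the variables $T_c(I_1),\dots,T_c(I_B)$ are i.i.d., so their empirical distribution function converges uniformly in probability to $F_c$. It follows that $F_{c_n}(\hat z)\to1-\delta$ in probability and $\hat z=O_p(1)$.

Finally, (C.9) gives
$$lB\,\varphi(\bar\theta_I-c_n)/V_I=T_{c_n}(I)+o_p(1).$$
For each $c$, the variable $T_c(I)$ is asymptotically independent of $c_n$ and has the continuous limit law $F_c$. This proves the coverage statement. The radius is $\hat zV_I/(lB)=O_p(a_{lB}/(lB))$. ∎
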